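# A short convergence proof for nonconvex low rank subspace clustering

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the analysis by Jiang, Robinson, Vidal and You of a nonconvex model for low rank subspace clustering. They proved that the spectral function in the model has a Lipschitz continuous gradient with constant $3\tau$. They deduced that the alternating direction method of multipliers (ADMM), with any penalty parameter $\rho>6\tau$, has limit points and that all of them are first-order solutions. We give a self-contained proof of both theorems with the same hypotheses and constants. A single consequence of Bessel's inequality yields the differentiability of the spectral function, its gradient, and the sharp Lipschitz constant. Because this gradient is bounded, one telescoping sum then proves the ADMM theorem.

**Keywords** ADMM · Nonconvex · Spectral function · Subspace clustering

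## 1 Introduction

Face images and feature trajectories in videos are examples of data that concentrate near several subspaces of small dimension. Subspace clustering aims to group such data by subspace without knowing the subspaces in advance. The low rank subspace clustering (LRSC) model of Vidal and Favaro [17] does this in the presence of noise and sparse errors, at the price of a nonconvex optimization problem. Jiang, Robinson, Vidal and You [6] established a convergence guarantee for ADMM on that problem. Our purpose is to simplify its proof.

### 1.1 Prior work on spectral functions

The analysis in [6] needs two facts about a function of the singular values. The first is differentiability, which is imported from Lewis and Sendov [11]; see also [10] for the convex case and [3] for a simplified general theory. The second is the Lipschitz continuity of the gradient. Here [6] follows Andersson, Carlsson and Perfekt [1] and decomposes a complex doubly substochastic matrix into permutation matrices with unimodular weights. This decomposition rests on the Birkhoff–von Neumann theorem, and must be followed by a comparison of real and complex Lipschitz constants. Recent papers that need such a Lipschitz estimate continue to quote [1]; see [8,13].

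The shortest alternative that we know of passes through symmetric matrices. For these, the generalized Klein inequality [16, Proposition 8.3.5] transfers scalar inequalities to traces, and the Frobenius-norm Lipschitz estimate is classical; see [7] and [2, Section VII.5]. To reach rectangular matrices, one extends the scalar function to the negative axis, diagonalizes the dilation $\left[\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right]$, and identifies the blocks of the resulting matrix function. A recent use of this pattern on another problem can be found in [9].

Our Lemma 1 is an inequality of Klein type that applies to rectangular matrices directly, so these reduction steps disappear along with the decomposition of [1]. Its ingredients are old. The weights are those in Mirsky's proof of von Neumann's trace inequality [14], a row and column sum bound of the same kind is the starting point of [1], and the final summation is weak duality for the assignment problem. Our observation is that nothing more is needed.

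### 1.2 Prior work on the alternating direction method of multipliers

In [6], the stationarity of limit points is obtained by verifying the hypotheses of Hong, Luo and Razaviyayn [4], and their existence is quoted from the thesis [5]. Related general theories are due to Li and Pong [12] and to Themelis and Patrinos [15], who give tight parameter ranges. These analyses rely on the decrease of the augmented Lagrangian or of an associated envelope. We use the same standard descent calculation and write it out in full. Our one shortcut in this part is that the multipliers are bounded in advance for LRSC, so that completing a square suffices to control the iterates.

### 1.3 Notation

The data matrix is $X\in\mathbb R^{D\times N}$, and $R:=\min\{D,N\}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\|\cdot\|_1$ for the entrywise $\ell_1$-norm, $\|\cdot\|_*$ for the nuclear norm, and $\partial$ for the convex subdifferential. The parameters $\tau\in(0,\infty)$ and $\gamma\in(0,\infty]$ are fixed, and we set

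$$L:=3\tau\qquad\text{and}\qquad h(E):=\gamma\|E\|_1 .$$

When $\gamma=\infty$, this means that $h(0)=0$ and $h=\infty$ elsewhere. In all cases $h$ is nonnegative, proper, closed and convex, with bounded sublevel sets.

### 1.4 Review of LRSC and our contributions

The LRSC problem is

$$\min_{A,C,E}\ \|C\|_*+\tfrac\tau2\|A-AC\|^2+h(E)\quad\text{s.t.}\quad X=A+E,\ \ C=C^T .$$

Eliminating $C$ as in [17] leaves the problem analyzed in [6] and in this paper:

$$\min_{A,E}\ \Phi_\tau(A)+h(E)\quad\text{s.t.}\quad X=A+E. \tag{1}$$

In terms of the singular values $\sigma_i(A)$, the spectral function is

$$\Phi_\tau(A):=\sum_{i=1}^R\phi(\sigma_i(A)),\qquad \phi(\sigma):=\begin{cases}\frac\tau2\sigma^2&\text{if }0\le\sigma\le1/\sqrt\tau,\\[2pt] 1-\frac1{2\tau\sigma^2}&\text{if }\sigma>1/\sqrt\tau.\end{cases} \tag{2}$$

Note that $\Phi_\tau\ge0$. The first-order optimality conditions for (1) are

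$$X=A+E,\qquad Y=\nabla\Phi_\tau(A),\qquad Y\in\partial h(E). \tag{3}$$

The results below are those of [6], and our contribution lies in the proofs:

- We derive the gradient formula and the Lipschitz constant $3\tau$ [6, Lemma 1 and Theorem 1] from one elementary lemma.
- We prove the ADMM theorem [6, Theorem 2] directly, including the boundedness of the iterates, for every $\rho>6\tau$ and every starting point.

The only matrix theory that we assume is the existence of the singular value decomposition (SVD). No proof depends on a result from the references.

### 1.5 Paper outline

Section 2 treats the smoothness of $\Phi_\tau$. Section 3 contains the convergence proof for ADMM and, for completeness, the one for the proximal gradient method. We conclude in Sect. 4.

## 2 Smoothness of the spectral function $\Phi_\tau$

We begin with the scalar function. The two branches in (2) meet with common value $1/2$ and common slope $\sqrt\tau$. Hence $\phi$ is continuously differentiable, with $\phi'(\sigma)=\tau\sigma$ on the first branch and $\phi'(\sigma)=1/(\tau\sigma^3)$ on the second. The corresponding second derivatives are $\tau$ and $-3/(\tau\sigma^4)\in(-3\tau,0)$. Therefore, for all $a,b\ge0$,

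$$\phi(0)=\phi'(0)=0,\qquad 0\le\phi'(a)\le\sqrt\tau,\qquad |\phi'(a)-\phi'(b)|\le L|a-b|. \tag{4}$$

Now let $A,B\in\mathbb R^{D\times N}$ and fix any reduced SVDs

$$A=\sum_{i=1}^R a_iu_iv_i^T,\qquad B=\sum_{j=1}^R b_jx_jy_j^T .$$

Thus $a_i,b_j\ge0$, and each of the four families of vectors is orthonormal. For $f:[0,\infty)\to\mathbb R$, put $f[A]:=\sum_if(a_i)u_iv_i^T$, and define $f[B]$ in the same way. With $m_{ij}:=(u_i^Tx_j)(v_i^Ty_j)$, we have

$$\langle f[A],g[A]\rangle=\sum_if(a_i)g(a_i),\qquad \langle f[A],g[B]\rangle=\sum_{i,j}m_{ij}f(a_i)g(b_j). \tag{5}$$

The following lemma carries scalar inequalities over to matrices.

**Lemma 1** *Suppose that real-valued functions $p$, $q$ and $\kappa$ satisfy $p(0)=q(0)=0$ and $0\le\kappa(a,b)\le p(a)+q(b)$ for all $a,b\ge0$. Then*

$$\sum_{i,j}m_{ij}\,\kappa(a_i,b_j)\le\sum_ip(a_i)+\sum_jq(b_j).$$

*Proof* Taking $b=0$ or $a=0$ shows that $p,q\ge0$. The nonnegative numbers $w_{ij}:=\frac12(u_i^Tx_j)^2+\frac12(v_i^Ty_j)^2$ satisfy $m_{ij}\le w_{ij}$, and Bessel's inequality gives $\sum_jw_{ij}\le1$ and $\sum_iw_{ij}\le1$. Hence

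$$\sum_{i,j}m_{ij}\,\kappa(a_i,b_j)\le\sum_{i,j}w_{ij}\big(p(a_i)+q(b_j)\big)\le\sum_ip(a_i)+\sum_jq(b_j).\qquad\square$$

Two applications of this lemma give the first theorem.

**Theorem 1** *The function $\Phi_\tau$ is continuously differentiable, and $\nabla\Phi_\tau(A)=\phi'[A]$ for every choice of reduced SVD of $A$. For all $A,B\in\mathbb R^{D\times N}$,*

$$\big|\Phi_\tau(B)-\Phi_\tau(A)-\langle\phi'[A],B-A\rangle\big|\le\tfrac L2\|B-A\|^2, \tag{6}$$

$$\big\|\phi'[A]-\phi'[B]\big\|\le L\|A-B\|. \tag{7}$$

*Moreover, $L=3\tau$ is the smallest Lipschitz constant of $\nabla\Phi_\tau$.*

*Proof* Fix a sign and let $\psi(\sigma):=\frac L2\sigma^2\pm\phi(\sigma)$. By (4), $\psi$ is convex and $\psi(0)=\psi'(0)=0$. Thus $\psi'\ge0$ and $\psi$ lies above its tangents, so that

$$0\le\psi'(a)\,b\le\big(a\psi'(a)-\psi(a)\big)+\psi(b)\qquad\text{for all }a,b\ge0 .$$

Lemma 1 and (5) turn this into

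$$\langle\psi'[A],B-A\rangle\le\sum_j\psi(b_j)-\sum_i\psi(a_i).$$

Substituting $\psi'[A]=LA\pm\phi'[A]$ and $\sum_i\psi(a_i)=\frac L2\|A\|^2\pm\Phi_\tau(A)$, and likewise for $B$, we obtain

$$0\le\tfrac L2\|B-A\|^2\pm\big(\Phi_\tau(B)-\Phi_\tau(A)-\langle\phi'[A],B-A\rangle\big).$$

The two signs together give (6). Since $B$ is arbitrary, (6) shows that $\Phi_\tau$ is differentiable at $A$ with gradient $\phi'[A]$.

Next, (4) gives $0\le\phi'(a)\le La$ and $(\phi'(a)-\phi'(b))^2\le L^2(a-b)^2$ for all $a,b\ge0$. These yield, respectively, the two inequalities

$$0\le2\big(L^2ab-\phi'(a)\phi'(b)\big)\le\big(L^2a^2-\phi'(a)^2\big)+\big(L^2b^2-\phi'(b)^2\big).$$

Lemma 1 and (5) turn this into

$$2\big(L^2\langle A,B\rangle-\langle\phi'[A],\phi'[B]\rangle\big)\le\big(L^2\|A\|^2-\|\phi'[A]\|^2\big)+\big(L^2\|B\|^2-\|\phi'[B]\|^2\big),$$

which is the square of (7), expanded. Finally, take $A=auv^T$ and $B=buv^T$ with unit vectors $u,v$, and let $b\downarrow a=1/\sqrt\tau$. Then $\|\phi'[A]-\phi'[B]\|/\|A-B\|=|\phi'(a)-\phi'(b)|/|a-b|\to3\tau$, so no smaller constant works. $\square$

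Repeated and zero singular values required no separate treatment. We also record, from (4) and (5), that the gradient is bounded:

$$\|\nabla\Phi_\tau(A)\|^2=\sum_i\phi'(a_i)^2\le R\tau. \tag{8}$$

## 3 Convergence of algorithms for problem (1)

We apply Theorem 1 first to ADMM and then to the proximal gradient method.

### 3.1 The ADMM algorithm

The augmented Lagrangian of (1) is

$$\mathcal L(A,E,Y):=\Phi_\tau(A)+h(E)+\langle Y,X-A-E\rangle+\tfrac\rho2\|X-A-E\|^2 ,$$

and the method of [6, Algorithm 1] reads as follows.

> **Algorithm 1** ADMM for problem (1).
>
> Choose $A_0,Y_0\in\mathbb R^{D\times N}$ and $\rho>6\tau$. For $k=0,1,2,\dots$, set
>
> 1. $E_{k+1}=\operatorname{argmin}_E\ \mathcal L(A_k,E,Y_k)$;
> 2. $A_{k+1}=\operatorname{argmin}_A\ \mathcal L(A,E_{k+1},Y_k)$;
> 3. $Y_{k+1}=Y_k+\rho(X-A_{k+1}-E_{k+1})$.

Both minimizers exist because the objectives are proper, lower semicontinuous and coercive. The first is unique by strict convexity, and the second by inequality (10) below.

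**Theorem 2** *The sequence $\{(A_k,E_k,Y_k)\}_{k\ge1}$ generated by Algorithm 1 is bounded, and so has a limit point. Each of its limit points satisfies the optimality conditions (3).*

*Proof* For $k\ge0$, Step 3 lets us write the optimality conditions of Steps 2 and 1 as

$$Y_{k+1}=\nabla\Phi_\tau(A_{k+1}),\qquad Y_{k+1}+\rho(A_{k+1}-A_k)\in\partial h(E_{k+1}). \tag{9}$$

The objective in Step 2 is $\Phi_\tau$ plus a quadratic with Hessian $\rho I$, and its gradient vanishes at $A_{k+1}$. Hence (6) gives, for every $A$,

$$\mathcal L(A,E_{k+1},Y_k)-\mathcal L(A_{k+1},E_{k+1},Y_k)\ge\tfrac{\rho-L}2\|A-A_{k+1}\|^2 . \tag{10}$$

Now let $k\ge1$ and $\mathcal L_k:=\mathcal L(A_k,E_k,Y_k)$, which is finite. Step 1 does not increase $\mathcal L$, and Step 2 decreases it according to (10) with $A=A_k$. Step 3 increases it by $\frac1\rho\|Y_{k+1}-Y_k\|^2$, where $\|Y_{k+1}-Y_k\|\le L\|A_{k+1}-A_k\|$ by (9) and (7). Since $\rho>2L$, we find that

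$$\mathcal L_k-\mathcal L_{k+1}\ge\delta\|A_{k+1}-A_k\|^2,\qquad\delta:=\frac{\rho-L}2-\frac{L^2}\rho=\frac{(\rho-2L)(\rho+L)}{2\rho}>0 .$$

On the other hand, completing the square in $\mathcal L$ and using $\Phi_\tau\ge0$, (9) and (8) gives

$$\mathcal L_k\ge h(E_k)-\frac{\|Y_k\|^2}{2\rho}\ge h(E_k)-\frac{R\tau}{2\rho}.$$

Summing the decreases, we conclude that

$$h(E_{n+1})+\delta\sum_{k=1}^n\|A_{k+1}-A_k\|^2\le\mathcal L_1+\frac{R\tau}{2\rho}\qquad\text{for all }n\ge1. \tag{11}$$

By (11), $\{E_k\}$ is bounded and $A_{k+1}-A_k\to0$. Consequently

$$X-A_{k+1}-E_{k+1}=\tfrac1\rho(Y_{k+1}-Y_k)\to0 , \tag{12}$$

so $\{A_k\}$ is bounded too, while $\{Y_k\}$ is bounded by (8) and (9). Since $\nabla\Phi_\tau$ is continuous and $\partial h$ has a closed graph, passing to the limit in (9) and (12) along any convergent subsequence of $\{(A_{k+1},E_{k+1},Y_{k+1})\}$ gives (3). $\square$

### 3.2 The proximal gradient algorithm

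The second method in [6] works with $F(A):=\Phi_\tau(A)+h(X-A)$. From any $A_0$, and with a step size $0<\alpha<2/(3\tau)$, it computes

$$A_{k+1}=\operatorname{argmin}_A\ \tfrac1{2\alpha}\|A-A_k+\alpha\nabla\Phi_\tau(A_k)\|^2+h(X-A). \tag{13}$$

The usual descent argument recovers [6, Lemma 9] from Theorem 1.

**Lemma 2** *The sequence (13) is bounded. Each limit point $A$ satisfies (3) with $E=X-A$ and $Y=\nabla\Phi_\tau(A)$.*

*Proof* Optimality in (13) means that

$$S_k:=\nabla\Phi_\tau(A_k)+\tfrac1\alpha(A_{k+1}-A_k)\in\partial h(X-A_{k+1}). \tag{14}$$

Thus $h(X-A_{k+1})\le h(X-A_k)-\langle S_k,A_{k+1}-A_k\rangle$. Adding the upper bound on $\Phi_\tau(A_{k+1})$ from (6) gives

$$F(A_{k+1})\le F(A_k)-\big(\tfrac1\alpha-\tfrac L2\big)\|A_{k+1}-A_k\|^2 .$$

The function $F$ is nonnegative with bounded sublevel sets, and $F(A_1)<\infty$. Hence $\{A_k\}$ is bounded and $A_{k+1}-A_k\to0$. Taking limits in (14) along a convergent subsequence finishes the proof. $\square$

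## 4 Conclusions

We have reproved the smoothness and convergence results of [6] from the SVD, Bessel's inequality and elementary convexity. Lemma 1 replaces both the differentiation theory for singular values and the decomposition of substochastic matrices, and the estimate (11) replaces the appeals to [4] and [5]. The proof of (6) and (7) applies equally to any $\phi$ with $\phi(0)=\phi'(0)=0$ and an $L$-Lipschitz derivative, so it can also serve other smooth low rank models.
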